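# FINITE SWITCHING STRUCTURE AND SENSITIVITY FOR SEMILINEAR OPTIMAL CONTROL PROBLEMS UNDER A LEGENDRE–CLEBSCH CONDITION

Claude

*Autonomous unpublished manuscript*

Sensitivity results for bang-bang controls usually start from a finite, nondegenerate switching structure that is given in advance. We develop a theory without this hypothesis for semilinear systems with any number of states and with controls in a polytope. We require the strengthened Legendre–Clebsch condition, but only in the control directions in which the switching function has a multiple zero. For analytic data, we prove that all extremals in a compact set where this condition holds consist of a uniformly bounded number of bang and singular arcs (Theorem 1). Near a strict strong local minimizer satisfying the condition, the value function of an analytic parametric problem is then subanalytic. The parameters split into finitely many manifolds, on each of which a selection of minimizers has a constant structure and analytic switching points. Hölder stability in $L_1$ follows without a second-order sufficient condition (Theorem 2). For smooth data under the same condition, finiteness holds for an open dense set of perturbations of the cost. If minimizers are unique, so does structural stability (Theorem 3).

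**Keywords:** stability in optimal control, solution structure, bang-bang control, singular arcs, chattering, subanalytic sets

## 1. Introduction

A mathematical program with analytic data on a compact set has a tame dependence on parameters. There are finitely many parameter regions on which a solution can be chosen analytic and with a constant active set, and no nondegeneracy is needed. When a control enters the dynamics linearly, the switching structure takes the place of the active set, and the analogous statement fails. Optimal controls of polynomial systems may switch infinitely often (Fuller, 1963; Zelikin and Borisov, 1994).

Sensitivity theory has therefore prescribed the structure. Felgenhauer (2004) considers semilinear systems whose switching functions have finitely many zeros, all of them simple. She shows that a positive semi-definite Hessian $\nabla_x^2H$ yields the second-order condition of Agrachev *et al.* (2002), so that the switching points depend smoothly on parameters; see also (Felgenhauer, 2003; Kim and Maurer, 2003). Later papers treat other prescribed structures, such as bang-singular-bang controls (Felgenhauer, 2012; Poggiolini and Stefani, 2013) and double switches (Poggiolini, 2017). Metric subregularity (Osmolovskii and Veliov, 2020) estimates the distance between solutions, but does not describe their structure.

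To allow the structure to change, one needs an a priori bound on the number of arcs. Sussmann (1979) obtained such a bound for analytic single-input systems under a bracket condition that makes bang-bang controls sufficient. With singular arcs, bounds are known in dimensions two and three (Sussmann, 1987; Agrachev and Sigalotti, 2003; Sigalotti, 2019). In any dimension, Boarotto and Sigalotti (2019) prove that extremals of generic single-input systems are smooth outside a countable set. The closest work on several inputs is by Lokutsievskii (2014). For holonomic systems with controls in a polyhedron, he describes entry and exit near a first-order singular trajectory.

We prove a uniform bound for analytic semilinear systems in any dimension and with any number of inputs, under a Legendre–Clebsch condition at multiple zeros of the switching function. The bound includes simultaneous junctions and singular controls that touch their constraints to any order. To our knowledge, such a result has not been available. The main difficulty with several inputs is that the vector of switching functions might rotate infinitely often while tending to zero.

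Section 2 states the regularity conditions. Section 3 proves the bound by induction over the faces of the control set. The use of the Noether property together with triangular linear systems is taken from Sussmann (1979), and Lemma 2 is a vector form of the factorization of Pólya (1922). Rotation is excluded by an energy in logarithmic time, in the spirit of McGehee (1974) and Weiss (1999). Section 4 contains the sensitivity results. There the passage from bounded switching to subanalyticity follows Brunovský (1980).

## 2. Problem and Regularity Conditions

We study the parametric problem

$$\min J(u,h)=k\big(x(T),h\big)+\int_0^T\zeta(t,h)^Tu(t)\,\mathrm dt \tag{1}$$

subject to

$$\dot x=f(t,x,h)+B(t,h)u,\qquad x(0)=a(h),\qquad u(t)\in U. \tag{2}$$

Here $x\in\mathbb R^n$, and $U\subset\mathbb R^m$ is a compact convex polytope. A running cost depending on $(t,x,h)$ is included by adding a state. The problem of Felgenhauer (2004) has $U=[-1,1]^m$, $\zeta=0$ and a quadratic $k$.

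The parameter ranges over a metric space $\mathcal H$. The data are $C^\infty$ in $(t,x)$, and they and all these derivatives are continuous in $(t,x,h)$. We call the data *analytic* if $\mathcal H\subset\mathbb R^l$ and they are real analytic near $[0,T]\times\mathbb R^n\times\mathcal H$.

For a convex polyhedron $K$, let $K(y)$ be the set of maximizers of $y^Tv$ over $v\in K$. Put $H=p^T(f+Bu)+\zeta^Tu$ and $A=\nabla_xf$. The switching function is $\sigma=B^Tp+\zeta$, and we write $s=-\sigma$. The maximum principle reads

$$\dot p=-A^Tp,\qquad u(t)\in U\big(s(t)\big)\ \text{ a.e.}, \tag{3}$$

together with $p(T)=\nabla_xk(x(T),h)$. By an *extremal* we mean any solution of the state equation and (3) on a subinterval of $[0,T]$. No boundary conditions are imposed on it.

Let $z=(t,x,p,h)$. Differentiation along an extremal gives

$$\dot z=X(z)+G(z)u,\qquad \dot s=s_1(z),\qquad \ddot s=R(z)u-d(z), \tag{4}$$

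where $X,G,s_1,d$ are smooth in $(t,x,p)$ and

$$R=B^T\,\nabla_x^2H\,B$$

is symmetric.

Faces are nonempty unless stated otherwise, and $U$ counts as a face. Let $L_E$ be the linear space parallel to a face $E$, and $P_E$ the orthogonal projection onto it. We call $E$ *critical at $z$* if $E\subset U(s(z))$ and $s_1(z)\perp L_E$. For a fixed $E$, this is a closed condition on $z$.

**Assumption 1.** (Legendre–Clebsch condition at multiple zeros)
*For every face $E$ that is critical at $z$, the matrix $R(z)$ is positive definite on $L_E$.*

The points satisfying Assumption 1 form an open set. For $U=[-1,1]^m$, the assumption says that

$$R_{II}\succ0,\qquad I=\{j:\ \sigma_j=\dot\sigma_j=0\}.$$

Thus it holds trivially along a strict bang-bang extremal, where $I$ is empty. It also holds wherever $B^T\nabla_x^2HB\succ0$.

Where $R$ is positive definite on $L_E$, define $u_E(z)$ in the affine hull of $E$ by

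$$P_E\big(R(z)u_E(z)-d(z)\big)=0,$$

and put $X_E=X+Gu_E$. An *arc of type $E$* is an interval of positive length on which $E\subset U(s(t))$ for all $t$ and $u(t)\in E$ a.e. It is a bang arc if $E$ is a vertex, and a singular arc otherwise. On such an arc $P_Es\equiv0$, so $E$ is critical. Under Assumption 1, (4) then gives $u=u_E(z)$. Hence the arc is an integral curve of the smooth field $X_E$, up to and including its end points.

For faces $D\subsetneq E$, let $P_{DE}$ be the orthogonal projection onto $L_E\cap L_D^\perp$. Taking derivatives along $X_D$, set

$$\gamma_0=P_{DE}(u_E-u_D),\qquad \gamma_{j+1}=X_D\gamma_j. \tag{5}$$

**Assumption 2.** (finite type)
*For all faces $D\subsetneq E$ with $E$ critical at $z$, there are $r$ and $C$ such that $|\gamma_{r+1}|\le C\sum_{j\le r}|\gamma_j|$ in a neighborhood of $z$.*

For analytic data, Assumption 2 holds wherever Assumption 1 does. Indeed, the ring of analytic germs at $z$ is Noetherian, so the ideal generated by the components of all $\gamma_j$ is generated by finitely many of them. For smooth data, it suffices that, for each pair, some $\gamma_j(z)$ is nonzero.

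## 3. Number of Switching Points

**Theorem 1.** *Let $Z$ be a compact set of points satisfying Assumptions 1 and 2. Then there are a neighborhood $W$ of $Z$ and an integer $N$ such that every extremal contained in $W$ consists of at most $N$ arcs. For analytic data, Assumption 1 alone is sufficient.*

Neither hypothesis can be omitted. Fuller's system $\dot x_1=x_2$, $\dot x_2=u$ with the cost $\int x_1^2\,\mathrm dt$ has $\nabla_x^2H\succeq0$ and $R=0$, and its optimal controls chatter.

For Assumption 2, minimize $\frac12\int_0^1(x-g(t))^2\mathrm dt$ subject to $\dot x=u$, $|u|\le1$. Here $R=1$. Choose smooth $p\le0$ and $0\le u\le1$ with $p(1)=0$, such that $\{p<0\}$ and $\{u<1\}$ are disjoint and consist of infinitely many alternating intervals. For $g=x+\dot p$, this control is optimal by convexity, and it has infinitely many arcs.

The proof of Theorem 1 needs four lemmas. Below, $V$ is a Euclidean space of positive dimension. To *split* an interval means to divide it into consecutive subintervals, called *pieces*. The constants $c,C>0$, and the bounds implied by the words "boundedly many", do not depend on the particular solution.

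A function $y$ with values in $V$ is *$\eta$-straight* on an interval if there is a unit vector $e$ with

$$\big|\,y-|y|e\,\big|\le\eta|y|\quad\text{a.e.}$$

We will use that the directions of two nonzero vectors $y,\tilde y$ differ by at most $2|y-\tilde y|/|y|$.

**Lemma 1.** *Let $0<\eta\le1/4$. Let $y$ be Lipschitz on a compact interval, with $\dot y$ being $\eta$-straight. Then the interval splits into at most $\lceil\pi/\eta\rceil$ pieces on which $y$ is $5\eta$-straight.*

*Proof.* Write $y=\theta e+y^\perp$ with $y^\perp\perp e$. Then $\dot\theta\ge0$ and $|\dot y^\perp|\le2\eta\dot\theta$. Let $t_0$ minimize $|\theta|$. Since $\theta$ is monotone and continuous, $|\theta(t)-\theta(t_0)|\le|\theta(t)|$. Hence $\tilde y=\theta e+y^\perp(t_0)$ satisfies $|y-\tilde y|\le2\eta|y|$.

So $y$ and $\tilde y$ have the same zeros, and elsewhere their directions differ by at most $4\eta$. The point $\tilde y$ moves monotonically along a line. It is therefore $\eta$-straight on each of at most $\lceil\pi/\eta\rceil$ pieces. ■

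A continuous function $\gamma:\Delta\to V$ is an *$\eta$-polynomial of degree $r$* if, for every $t_0\in\Delta$, there are $c_0,\dots,c_r\in V$ with

$$\Big|\gamma(t)-\sum_{j=0}^rc_j(t-t_0)^j\Big|\le\eta\sum_{j=0}^r|c_j|\,|t-t_0|^j,\qquad t\in\Delta. \tag{6}$$

**Lemma 2.** *Given $r$, $C$ and $0<\eta\le1/4$, there are $\delta>0$ and $N$ with the following property. Let $\gamma_0,\dots,\gamma_r:\Delta\to V$ be Lipschitz on a compact interval of length at most $\delta$, and let*

$$|\dot\gamma_j-\gamma_{j+1}|\le C\sum_{i\le j}|\gamma_i|\quad(j<r),\qquad|\dot\gamma_r|\le C\sum_{i\le r}|\gamma_i|.$$

*Then $\gamma_0$ is an $\eta$-polynomial of degree $r$, and $\Delta$ splits into at most $N$ pieces on which $\gamma_0$ is $\eta$-straight.*

*Proof.* The vector $Y=(\gamma_0,\dots,\gamma_r)$ solves a system $\dot Y=(S+\Lambda(t))Y$. Here $S$ has identity blocks in the positions $(j,j+1)$ and zeros elsewhere. The matrix $\Lambda$ is measurable, block lower triangular, and bounded in terms of $r$ and $C$.

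For an invertible block lower triangular $\Theta$, let $S_\Theta$ have the blocks $\Theta_{jj}^{-1}\Theta_{j+1,j+1}$ in the positions $(j,j+1)$ and zeros elsewhere. Then $S\Theta-\Theta S_\Theta$ is block lower triangular. For small $\delta$, the equation

$$\dot\Theta=(S+\Lambda)\Theta-\Theta S_\Theta,$$

started at the identity, therefore has a block lower triangular solution $\Theta=\mathrm{Id}+O(\delta)$ on $\Delta$. The function $y=\Theta^{-1}Y$ solves $\dot y=S_\Theta y$. In components,

$$\gamma_0=A_0y_0,\qquad\dot y_j=A_{j+1}y_{j+1}\ \ (j<r),\qquad\dot y_r=0,$$

where $A_j(t)=\mathrm{Id}+O(\delta)$.

Iterated integration from $t_0$ gives (6) with $c_j=y_j(t_0)/j!$ and an error factor $O(\delta)$. Moreover, $y_r$ is constant, and multiplication by $A_j$ changes directions by $O(\delta)$. Starting with the tolerance $6^{-r-1}\eta$ and applying Lemma 1 $r$ times, we obtain the splitting. ■

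Now let $K\subset V$ be a convex polyhedron, possibly unbounded, with interior points and at least one vertex. Let $\phi(y)$ be the maximum of $y^Tv$ over the vertices of $K$. This function is Lipschitz. It equals $\max_{v\in K}y^Tv$ on the closed set where $K(y)\ne\emptyset$.

For $y_0\ne0$, the set $K(y_0)$ is empty or a proper face, and it contains $K(y)$ for all $y$ near $y_0$. A Lebesgue number argument on the unit sphere gives $\eta_K\in(0,1/4]$ with the following property. If $q$ is $5\eta_K$-straight on an interval and has finitely many zeros there, then

$$\text{one proper face of }K\text{ contains }K(q(t))\text{ for almost all }t. \tag{7}$$

By Lemma 1, if instead $\dot q$ is $\eta_K$-straight, then (7) holds on each of boundedly many pieces.

Fix a symmetric positive definite operator $M$ on $V$, a vector $e\in V$ and a number $\nu\ge2$. Consider the system

$$M\big(w''+(2\nu-1)w'+\nu(\nu-1)w\big)=v-e+\rho,\qquad v\in K(w), \tag{8}$$

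with measurable $v$ and $\rho$. An *equilibrium* is a point $\bar w$ with $\nu(\nu-1)M\bar w+e\in K(\bar w)$.

There are only finitely many equilibria. Indeed, suppose that two of them have the same face $F=K(\bar w)$. Their difference $y$ satisfies $y\perp L_F$ and $My\in L_F$, so $y^TMy=0$.

**Lemma 3.** *Given $C_0$ and $\alpha>0$, there are $\varepsilon>0$ and $N$ with the following property. Let (8) hold on an interval, possibly unbounded, with $|w|+|w'|+|v|\le C_0$ and $|\rho|\le\varepsilon$. Then the interval splits into at most $N$ pieces, each of which either has length at most one or satisfies $|w-\bar w|+|w'|\le\alpha$ for a single equilibrium $\bar w$.*

*Proof.* We may assume that distinct equilibria are more than $2\alpha$ apart. For almost every $\theta$, the function $\phi(w(\cdot))-w(\cdot)^Tv(\theta)$ is nonnegative and vanishes at $\theta$. Hence $(\phi\circ w)'=v^Tw'$ a.e. The energy

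$$\mathcal E=\tfrac12w'^TMw'+\tfrac12\nu(\nu-1)w^TMw-\phi(w)+e^Tw$$

is bounded, and it satisfies

$$\mathcal E'=-(2\nu-1)w'^TMw'+\rho^Tw'\le-c|w'|^2+C\varepsilon^2. \tag{9}$$

Divide the interval into cells of length one and a remainder. Call a cell *$\alpha$-quiet* if $|w-\bar w|+|w'|\le\alpha$ on it for some equilibrium $\bar w$. We claim that there is $\beta=\beta(\alpha)>0$ such that, for small $\varepsilon$, the energy drops by at least $\beta$ over every other cell.

If this were false, (9) would give solutions $w_i$ on $[0,1]$ that are not $\alpha$-quiet, with $\rho_i\to0$ uniformly and $\int|w_i'|^2\to0$. The $w_i''$ are bounded, so a subsequence converges in $C^1$ to a constant $\bar w$. Integrating (8), we find that $\int v_i$ tends to $\bar v=\nu(\nu-1)M\bar w+e$, and $\bar v\in K$. For $\tilde v\in K$, the inequality $w_i^T(v_i-\tilde v)\ge0$ gives $\bar w^T(\bar v-\tilde v)\ge0$. Thus $\bar w$ is an equilibrium, which is a contradiction.

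Choose $\alpha'\le\alpha$ so that $\mathcal E$ oscillates by at most $\beta/2$ on each set $\{|w-\bar w|+|w'|\le\alpha'\}$. Take $\varepsilon$ so small that the claim holds for both $\alpha$ and $\alpha'$.

Along a run of consecutive $\alpha$-quiet cells, the equilibrium does not change. From the first to the last $\alpha'$-quiet cell of the run, the net increase of $\mathcal E$ is at most $\beta/2$. Over each of the remaining cells of the run, $\mathcal E$ decreases.

Suppose that a finite string of consecutive cells contains $b$ cells that are not $\alpha$-quiet. It contains at most $b+1$ maximal runs, so

$$b\beta-(b+1)\beta/2\le2\sup|\mathcal E|.$$

This bounds $b$ and proves the lemma. ■

The next lemma is the main step.

**Lemma 4.** *Given $K$, $M$, $e$, $C_0$ and $r$, there are $\varepsilon>0$ and $N$ with the following property. Let $\gamma\not\equiv0$ be an $\varepsilon$-polynomial of degree $r$ on a compact interval $\Delta$. Let $q\in W^2_\infty(\Delta;V)$ and measurable $v,\rho$ satisfy*

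$$M\ddot q=|\gamma|\,(v-e+\rho),\qquad v\in K(q),\qquad|v|\le C_0,\qquad|\rho|\le\varepsilon \tag{10}$$

*almost everywhere. Then $\Delta$ splits into at most $N$ pieces, on each of which either (7) holds or $e\in K(q(t))$ for all $t$.*

*Proof.* The constants $c,C,C_1,C_2$ below are independent of $\varepsilon$, provided that it is small. We fix $\varepsilon$ at the end.

*Step 1: a convex function.* Put

$$\psi=\phi(q)-e^Tq,\qquad\Omega=\{t:\ e\notin K(q(t))\}.$$

The function $\psi$ is a maximum of finitely many $W^2_\infty$ functions, so it is semiconvex. Its distributional second derivative therefore dominates its pointwise one.

For almost every $t$, the function $\psi(\cdot)-q(\cdot)^T(v(t)-e)$ is nonnegative and vanishes at $t$. Hence

$$\psi''\ge\ddot q^T(v-e)=|\gamma|\,(v-e+\rho)^TM^{-1}(v-e).$$

On $\Omega$, the point $v$ lies in a face that does not contain $e$, so $|v-e|\ge c$. For small $\varepsilon$ we obtain

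$$\psi''\ge c|\gamma|\quad\text{on }\Omega. \tag{11}$$

If $e\notin K$, then $\Omega=\Delta$. If $e\in K$, then $\psi\ge0$ and $\Omega=\{\psi>0\}$. Since $\psi$ is convex on each component of $\Omega$, no component can lie between two zeros. So $\Delta\setminus\Omega$ is empty or an interval.

In all cases, $\Delta$ splits into at most three pieces. On one of them $e\in K(q)$. On the other two, $\psi$ is monotone and (11) holds in the interior. By time reversal, it suffices to treat a piece on which $\psi$ is nondecreasing. We parametrize it by $\tau=t-t_0\in[0,\tau_1]$.

*Step 2: growth estimates.* Take $c_j$ from (6) at $t_0$, and put $\omega(\tau)=\sum_j|c_j|\tau^j$. The $c_j$ do not all vanish, because $\gamma\not\equiv0$. By (6), scaling and the equivalence of norms on polynomials of degree at most $r$,

$$|\gamma|\le2\omega,\qquad\int_0^\tau|\gamma|\ge c\,\tau\omega(\tau).$$

Thus (11) gives $\psi'\ge c\tau\omega$. In particular, $\psi$ is strictly increasing, and $q$ has at most one zero. Since $|\psi'|\le C|\dot q|$, we have

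$$|\dot q|\ge c\,\tau\omega,\qquad|\ddot q|\le C\omega. \tag{12}$$

The direction of $\dot q$ therefore has speed at most $C/\tau$.

Call an interval *settled* if it splits into boundedly many pieces satisfying (7). The speed bound and Lemma 1 show that every interval of bounded length in $\log\tau$ is settled.

Fix a large $C_1$. On the initial interval where $|\dot q(0)|\ge C_1\tau\omega(\tau)$, (12) shows that $\dot q$ is $\eta_K$-straight. This interval is settled. Beyond it,

$$|\dot q(\tau)|\le(C+C_1)\tau\omega(\tau),\qquad|q(\tau)-q(0)|\le(C+C_1)\tau^2\omega(\tau).$$

Fix $C_2$ much larger than $C+C_1$. On the subsequent interval where $|q(0)|\ge C_2\tau^2\omega(\tau)$, the function $q$ is $\eta_K$-straight, so (7) holds. On what remains,

$$|q|\le C\tau^2\omega,\qquad|\dot q|\le C\tau\omega. \tag{13}$$

*Step 3: rescaling.* For $i\ne j$ with $c_i,c_j\neq0$, the ratio $|c_i|\tau^i/(|c_j|\tau^j)$ lies in $[\varepsilon,1/\varepsilon]$ only on an interval of logarithmic length at most $2\log(1/\varepsilon)$. For a fixed $\varepsilon$, these intervals are settled.

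Removing them leaves boundedly many intervals. On each of these, one term $|c_j|\tau^j$ exceeds every other term by the factor $1/\varepsilon$, so that

$$|\gamma|=|c_j|\tau^j\big(1+O(\varepsilon)\big).$$

On such an interval put $\nu=j+2$ and $q=|c_j|\tau^\nu w(\log\tau)$. Then (10) becomes (8), with a new $\rho=O(\varepsilon)$. By (12) and (13),

$$|w|+|w'|\le C,\qquad|w'+\nu w|\ge c.$$

Choose $\alpha>0$, for all $\nu=2,\dots,r+2$, with two properties. First, $|w|+|w'|\le\alpha$ is incompatible with the last inequality. Second, $K(w)\subset K(\bar w)$ whenever $\bar w$ is an equilibrium and $|w-\bar w|\le\alpha$. Now fix $\varepsilon$ so small that Lemma 3 applies with this $\alpha$.

The pieces of logarithmic length at most one are settled. On each other piece, $w$ stays near a nonzero equilibrium $\bar w$. There $K(q)$ lies in the proper face $K(\bar w)$, which is (7). ■

*Proof of Theorem 1.* Fix $z^*\in Z$. We first bound the number of arcs of extremals that stay close to $z^*$. Since $t$ is a component of $z$, their time intervals are short.

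Let $E$ be a face of $U$, and let $D$ be empty or a face of $E$. An interval has *type $(D,E)$* if $D\subset U(s(t))$ for all $t$ and $u(t)\in E$ a.e. Every interval has type $(\emptyset,U)$, and an interval of type $(E,E)$ is an arc. It suffices to prove the following claim, and to apply it at most $m+1$ times.

*Claim. If $D\ne E$, then an interval of type $(D,E)$ on which $z$ is sufficiently close to $z^*$ splits into boundedly many pieces of types $(D',E')\ne(D,E)$ with $D\subset D'\subset E'\subset E$.*

On such an interval the maxima of $s(t)^Tv$ over $E$ and over $U$ agree a.e., and hence everywhere. If $E$ is a vertex, we may therefore take $D'=E$. Let $\dim E\ge1$, and put $q=P_Es$.

*Case 1: $E$ is not critical at $z^*$.* If $E\not\subset U(s(z^*))$, take $E'=E\cap U(s(z^*))$. This is possible because $U(s(z))\subset U(s(z^*))$ near $z^*$.

Otherwise $P_Es_1(z^*)\ne0$. Put $K=P_EE\subset L_E$. Near $z^*$, the function $\dot q$ is nonzero and $\eta_K$-straight, and $q$ has at most one zero. Hence (7) holds on boundedly many pieces. The face $K(q(t))$ corresponds to $E\cap U(s(t))$, so each piece has a type $(D,E')$ with $E'\subsetneq E$.

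In the remaining cases $E$ is critical at $z^*$. The operator $R_E=P_ER|_{L_E}$ is then positive definite near $z^*$, and (4) gives

$$\ddot q=R_E(z)\big(u-u_E(z)\big). \tag{14}$$

*Case 2: $E$ is critical at $z^*$ and $D=\emptyset$.* Put

$$K=P_EE,\qquad v=P_Eu,\qquad e=P_Eu_E(z^*),\qquad M=R_E(z^*)^{-1}.$$

Then (14) has the form (10), with $\gamma$ a constant unit vector and with $\rho$ arbitrarily small near $z^*$. Apply Lemma 4. A piece satisfying (7) has a type $(\emptyset,E')$ with $E'\subsetneq E$. A piece on which $e\in K(q)$ has type $(D',E)$, where $D'$ is the smallest face containing $u_E(z^*)$.

*Case 3: $E$ is critical at $z^*$ and $D\ne\emptyset$.* Put $V=L_E\cap L_D^\perp$ and $P=P_{DE}$, and fix $v_D\in D$. Let $K$ be the cone generated by $P(E-v_D)$. It has interior points in $V$ and the vertex $0$. Its faces correspond to the faces of $E$ containing $D$.

Since $D\subset U(s(t))$, we have $q(t)\in V$ and $q(t)^Ty\le0$ for $y\in K$. The face $K(q(t))$ corresponds to $E\cap U(s(t))$. In particular, $\tilde v=P(u-v_D)$ belongs to $K(q)$. With $\gamma_0$ from (5), equation (14) yields

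$$M(z)\ddot q=\tilde v-\gamma_0(z),\qquad M(z)=PR_E(z)^{-1}|_V\succ0. \tag{15}$$

For almost every $t$, the function $\tilde v(t)^Tq(\cdot)$ attains its maximum, zero, at $t$. Thus $\tilde v^T\ddot q\le0$. By (15), $\tilde v^TM^{-1}(\tilde v-\gamma_0)\le0$, and so

$$|\tilde v|\le C_0|\gamma_0|. \tag{16}$$

Next, $P_D\ddot s=0$ gives $P_DR(u-u_D)=0$. Since $u-u_D=P_D(u-u_D)+\tilde v$ and $R$ is positive definite on $L_D$, it follows that

$$|u-u_D|\le C|\tilde v|\le C|\gamma_0|.$$

Consequently, along the extremal,

$$\frac{\mathrm d}{\mathrm dt}\gamma_j(z)=\gamma_{j+1}(z)+\nabla\gamma_j\,G\,(u-u_D)=\gamma_{j+1}(z)+O(|\gamma_0(z)|).$$

Together with Assumption 2, this gives the hypotheses of Lemma 2.

For each unit vector $e\in V$, let $\varepsilon(e)$ be given by Lemma 4 with $M=M(z^*)$. Cover the unit sphere by finitely many balls with centers $e_i$ and radii $\varepsilon(e_i)/4$. Apply Lemma 2 with a positive $\eta\le\frac14\min\{1,\min_i\varepsilon(e_i)\}$. On each resulting piece, the direction of $\gamma_0$ stays within $\varepsilon(e_i)/2$ of one $e_i$.

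If $\gamma_0\equiv0$ on the piece, then $\tilde v=0$ by (16), and the piece has type $(D,D)$. Otherwise put $v=\tilde v/|\gamma_0|$, with $v=0$ where $\gamma_0=0$. For $z$ close enough to $z^*$, (15) and (16) give (10) with $e=e_i$ and $|\rho|\le\varepsilon(e_i)$.

Apply Lemma 4. A piece satisfying (7) has a type $(D,E')$ with $E'\subsetneq E$. On any other piece, $K(q(t))$ contains the smallest face of $K$ through $e_i\ne0$. This face corresponds to some $D'\supsetneq D$, and the piece has type $(D',E)$. The claim is proved.

Every $z^*\in Z$ is thus the center of a ball in which the number of arcs and the speed $|\dot z|$ are bounded. Finitely many of the concentric open balls of half the radius cover $Z$. Let $W$ be their union. From any starting time, an extremal in $W$ stays in one of the full balls for a fixed positive time. This gives the bound on $[0,T]$. ■

Only (4) and the symmetry of $R$ were used. Hence Theorem 1 also holds for systems $\dot x=f_0(x)+\sum_ju_jf_j(x)$ with $[f_i,f_j]=0$ for $i,j\ge1$. In that case $R_{ij}=-p^T[f_j,[f_0,f_i]]$, which is symmetric by the Jacobi identity.

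## 4. Sensitivity Results

We treat two situations together.

**(G)** The trajectories of (2) exist on $[0,T]$ and are uniformly bounded for $h\in\mathcal H$. The set $\mathcal S(h)$ consists of the global minimizers, and Assumption 1 holds along their extremals.

**(L)** The pair $(x^0,u^0)$ is a strict strong local minimizer at $h^0$. That is, for some $\delta_0>0$, it is the only minimizer in the tube $\|x-x^0\|_\infty\le\delta_0$. Assumption 1 holds along its extremal $z^0$. The set $\mathcal S(h)$ consists of the minimizers in this tube, and $\mathcal H$ is a sufficiently small neighborhood of $h^0$.

Weak* convergence of controls implies uniform convergence of states and adjoints, and convergence of the cost. Hence $\mathcal S(h)$ is nonempty. In case (L), the minimizers converge to $(x^0,u^0)$ in this sense as $h\to h^0$. For small $\mathcal H$ they lie inside the tube, satisfy the maximum principle, and satisfy Assumption 1. In both cases, if $h_i\to h$ and $u_i\in\mathcal S(h_i)$, then a subsequence converges in this sense to an element of $\mathcal S(h)$.

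We first show that the convexity hypothesis of Felgenhauer (2004, Lemma 2) gives (L) and uniqueness when her two bang-bang assumptions are replaced by Assumption 1.

**Lemma 5.** *Let $U=[-1,1]^m$, and let $k$ be convex in $x$. Let $z^0$ be an extremal at $h^0$ that satisfies both boundary conditions. Suppose that Assumption 1 and $\nabla_x^2H\succeq0$ hold along $z^0$. Then (L) holds for small $\delta_0$, and $\mathcal S(h)$ is a singleton for $h$ near $h^0$.*

*Proof.* Write $H^0(t)$ for $\nabla_x^2H$ along $z^0$. Cover $[0,T]$ by finitely many closed intervals $\Delta_i$, with $0\in\Delta_1$ and with consecutive intervals overlapping in positive length. By Assumption 1 we can do this so that each $\Delta_i$ has an index set $I$ with two properties. On $\Delta_i$ we have $R_{II}\succ0$. For $j\notin I$, either $\sigma_j$ or $\dot\sigma_j$ has no zero on $\Delta_i$.

Let $h$ be near $h^0$, and let $(x,p,u)$ be an extremal in the tube that satisfies the boundary conditions. Let $(x+y,u+w)$ be another admissible pair in the tube. Put

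$$Q=\int_0^T\Big(\sum_j|\sigma_j||w_j|+\tfrac12y^TH^0y\Big)\mathrm dt.$$

Convexity of $k$, integration of $(p^Ty)^{\boldsymbol\cdot}$ and Taylor's formula give

$$J(u+w,h)-J(u,h)\ge Q-\epsilon\|y\|_2^2, \tag{17}$$

where $\epsilon\to0$ as $\delta_0\to0$ and $h\to h^0$.

For $j\notin I$, the set $\{t\in\Delta_i:|\sigma_j|\le\lambda\}$ has measure at most $C\lambda$. Thus $\|w_j\|_{L_1(\Delta_i)}\le C\lambda+Q/\lambda$ for all $\lambda>0$, and this norm is at most $C\sqrt Q$.

Let $B_I$ consist of the columns of $B(t,h)$ with indices in $I$. On $\Delta_i$ put

$$\Pi=\mathrm{Id}-B_I(B_I^TH^0B_I)^{-1}B_I^TH^0,\qquad\xi=\Pi y.$$

The matrix $\Pi$ is Lipschitz in $t$, and $\Pi B_I=0$. Also $|y-\xi|^2\le Cy^TH^0y$. Hence

$$|\dot\xi|\le C\Big(|\xi|+|y-\xi|+\sum_{j\notin I}|w_j|\Big).$$

Gronwall's inequality gives $\max_{\Delta_i}|\xi|\le C(\min_{\Delta_i}|\xi|+\sqrt Q)$. The minimum is zero for $i=1$, and at most $C\|y\|_{L_2(\Delta_{i-1})}$ otherwise. By induction, $\|y\|_2^2\le CQ$.

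For small $\epsilon$, the right-hand side of (17) is therefore at least $Q/2$. If $Q=0$, then $y=0$. On each $\Delta_i$ we then have $w_j=0$ for $j\notin I$ and $B_Iw_I=0$, so $w=0$. Thus $u$ is the only minimizer in the tube. Apply this first to $z^0$, and then to any element of $\mathcal S(h)$. ■

The *switching points* of an extremal are the times in $(0,T)$ at which the face $U(s(t))$ is not locally constant. Its *switching structure* is the list of the faces taken at and between these points. For a box, this is the sequence of sign vectors of $\sigma$.

Below, "subanalytic" means globally subanalytic. We use the following facts (van den Dries and Miller, 1996).

- Restrictions of analytic functions to compact boxes are subanalytic. Sets defined from subanalytic sets by first-order formulas are subanalytic.
- The fibers of a subanalytic family of subsets of $\mathbb R$ are unions of boundedly many points and intervals.
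- Every subanalytic family of nonempty sets has a subanalytic selection.
- Finitely many subanalytic sets and functions admit a common finite partition into connected subanalytic analytic manifolds, on which the functions are analytic.
- A bounded subanalytic function of $\epsilon>0$ is, near zero, a convergent power series in $\epsilon^{1/\nu}$ for some integer $\nu\geq1$.

**Theorem 2.** *Let the data be analytic, let $\mathcal H\subset\mathbb R^l$ be a closed ball, and assume (G) or (L). Then the following statements hold.*

*(a) The optimal value is a subanalytic function on $\mathcal H$. The number of arcs and the total variation of the optimal controls are uniformly bounded. Only finitely many switching structures occur.*

*(b) There are a selection $u_h\in\mathcal S(h)$ and a partition of $\mathcal H$ into finitely many connected subanalytic analytic manifolds. On each of them the switching structure of $u_h$ is constant, and the switching points, $p(0)$ and the optimal value are analytic in $h$. The open manifolds have full measure in $\mathcal H$.*

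*(c) Along any analytic curve $h:[0,1]\to\mathcal H$, the structure of $u_{h(\epsilon)}$ changes only finitely often. For small $\epsilon>0$, its switching points are convergent power series in $\epsilon^{1/\nu}$ for some integer $\nu\ge1$.*

*(d) In case (L), there are $C,\alpha>0$ such that*

$$\|u-u^0\|_1\le C|h-h^0|^\alpha\qquad\text{for all }h\in\mathcal H,\ u\in\mathcal S(h).$$

*Proof.* The optimal extremals fill a compact set on which Assumption 1 holds. Enclose it in a compact subanalytic set $Z$ with the same property. By Theorem 1, every extremal in $Z$ has at most $N$ arcs.

Let $Z_E$ be the set of $z\in Z$ at which $E$ is critical and $u_E(z)\in E$. It is compact and subanalytic, and $u_E$ is analytic near it. Arcs of type $E$ in $Z$ are exactly the integral curves of $X_E$ in $Z_E$. Since $u_E$ has bounded derivatives on $Z_E$, the bound on the total variation follows.

There is $\delta>0$ such that, for every $E$, the flow of $X_E$ is analytic near $[0,\delta]\times Z_E$. So is the integral of $\zeta^Tu_E$ along the flow. After subdividing its arcs, each extremal in $Z$ on $[0,T]$ is described by its initial point, a list of faces of bounded length, and durations in $[0,\delta]$.

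For each of the finitely many lists, the requirement that every segment stay in its set $Z_E$ is a subanalytic condition on the initial point and the durations. The quantities $z(t)$, $u(t)$ and $J$ are subanalytic functions of these variables and of $t$. Thus the extremals in $Z$ form a subanalytic family. In particular, in case (L), $x^0$ and $u^0$ are subanalytic.

The set $\mathcal S(h)$ consists of the members of least cost among those with parameter $h$ that satisfy the boundary conditions and, in case (L), the tube constraint. This is a first-order description. Hence $\mathcal S$ is a subanalytic family, and the optimal value is subanalytic.

For each face $E$, the sets $\{t:U(s(t))=E\}$ form a subanalytic family as well. So the number of switching points is uniformly bounded, which completes (a).

Take a subanalytic selection $u_h$. Its structure, its ordered switching points and $p(0)$ are subanalytic functions of $h$. The partition property gives (b). Composing with the curve and expanding at zero gives (c).

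For (d), let $\kappa(u)$ be the infimum of those $\lambda>0$ for which $\{t:|u(t)-u^0(t)|>\lambda\}$ has measure at most $\lambda$. These sets are unions of boundedly many points and intervals, so their measure is subanalytic in all variables. Therefore

$$g(\epsilon)=\sup\{\kappa(u):\ u\in\mathcal S(h),\ |h-h^0|\le\epsilon\}$$

is subanalytic. Weak* convergence and the variation bound imply $L_1$ convergence of the minimizers to $u^0$. Hence $g(\epsilon)\to0$, and its expansion gives $g(\epsilon)\le C\epsilon^\alpha$. Finally, $\|u-u^0\|_1\le(T+\operatorname{diam}U)\,\kappa(u)$. ■

Under the hypotheses of Lemma 5, the selection in Theorem 2 is the locally unique minimizer. Its sensitivity differentials of all orders then exist outside a subanalytic set of lower dimension.

Fractional powers do occur in (c). On $[-1,1]$, minimize $\frac12\int(x-g)^2\mathrm dt$ subject to $\dot x=u$, $|u|\le1$, $x(-1)=g(-1)$, where $g=(1+h)t-t^3/3$ and $|h|$ is small. For $h\le0$, the optimal control $u=\dot g$ is singular throughout. For $h>0$, a bang arc $u=1$ appears on $|t|\le\sqrt{3h}$, and on it $\sigma=-(t^2-3h)^2/12$.

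We finish with smooth data. The parameter is now the function $\zeta$ itself.

**Theorem 3.** *Let $f$, $B$ and $k$ be $C^\infty$ and independent of the parameter, and let $a$ be fixed. Let $h=\zeta$ range over an open set $\mathcal H\subset C^\infty([0,T];\mathbb R^m)$, and assume (G) or (L).*

*(a) There is an open dense set $\mathcal H_1\subset\mathcal H$ on which the number of arcs of all minimizers is locally bounded.*

*(b) Suppose that each $\mathcal S(\zeta)$ is a singleton, as in Lemma 5. Then, on an open dense subset of $\mathcal H$, the sequence of types of the maximal arcs is locally constant, and their end points depend continuously on $\zeta$.*

*Proof.* Put $r=2n+1$. Let $\mathcal H_1$ consist of those $\zeta$ for which

$$(\gamma_0,\dots,\gamma_r)(z)\ne0 \tag{18}$$

at every point $z$ of every optimal extremal, for all $D\subsetneq E$ with $E$ critical at $z$. Criticality is a closed condition, and limits of minimizers are minimizers. Hence $\mathcal H_1$ is open. Since (18) implies Assumption 2, Theorem 1 gives the local bound on $\mathcal H_1$.

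To prove density, fix $D\subsetneq E$. The set $O$ of points $(t,x,p)$ at which $R$ is positive definite on $L_E$ does not depend on $\zeta$. In (4), $\zeta$ enters $d$ as the summand $\ddot\zeta$, and it does not enter $X$, $G$ or $R$. By induction, on $O$,

$$\gamma_j=P_{DE}R_E^{-1}P_E\,\zeta^{(j+2)}(t)+\text{a smooth function of }\big(t,x,p,\ddot\zeta(t),\dots,\zeta^{(j+1)}(t)\big).$$

The leading coefficient maps onto $V=L_E\cap L_D^\perp\ne\{0\}$.

Add to $\zeta$ a polynomial of degree at most $r+2$ with coefficient vector $c$. The map $(t,x,p,c)\mapsto(\gamma_0,\dots,\gamma_r)\in V^{r+1}$ is then a submersion. Its zero set has codimension at least $2n+2$, which exceeds $\dim O=2n+1$. The projection of this set to the coefficient space has measure zero. As there are finitely many pairs of faces, $\mathcal H_1$ is dense. This proves (a).

For $\zeta\in\mathcal H_1$, the type of an arc is unique. Indeed, suppose that an arc had two different types. Their intersection $D$ would be a proper face of one of them, say $E$. Then $u=u_D=u_E$ on the arc, and all $\gamma_j$ would vanish there, contrary to (18). Thus the minimizer has a unique decomposition into maximal arcs. Denote their number by $b(\zeta)$.

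Let $\zeta_i\to\zeta$ in $\mathcal H_1$. Pass to a subsequence with a fixed list of types and with convergent end points. The controls converge weakly* and the switching functions converge uniformly. So each limiting interval of positive length is an arc of the same type.

It follows that $b$ is lower semicontinuous. If $b(\zeta_i)=b(\zeta)$, then no interval collapses, the lists of types agree, and the end points converge to those at $\zeta$.

Every nonempty open subset of $\mathcal H_1$ contains a smaller one on which $b$ is bounded. Near a point where $b$ attains its maximum on that set, lower semicontinuity makes $b$ constant. Hence $b$ is locally constant on an open dense set, and (b) holds there. ■
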